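# Sensitivity Intervals Can Shrink to a Point: Identification and Minimax Inference for Additive Effects under Rosenbaum's Treatment Dose Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis at a fixed level of unmeasured confounding is expected to return an interval that does not shrink to a point, however large the study. We show that this expectation fails under Rosenbaum's model for treatment doses. If the dose is bounded and takes infinitely many values, and the effect is additive, then the dose-response curve is identified up to a constant for every finite sensitivity parameter $\gamma$. No instrument, proxy, or restriction on the outcome distribution is needed. For linear dose responses whose slopes lie within $H$ of their average, we construct a design-based confidence set for the average slope that is valid in finite samples. Consider at most $n$ strata of size $n$, with $K$ equally spaced and equally replicated doses, and baseline outcomes of root mean square at most $\sigma$. When $K$ and $n$ are large and $H\le\sigma\min(\gamma,1)$, our set attains the minimax radius, which is of order
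$$H+\frac{\gamma\sigma}{\log\min(K,\log n)}.$$
For many matched sets of a fixed size $n\ge15\gamma$, with well-separated doses, a constant slope, logistic errors and no actual bias, the best limiting half-width is of order $1/n$. In that setting, methods that use only the probability-ratio constraints of Zhang and Heng (2024) gain nothing from larger sets.

## 1 Introduction: Background and Our Main Contributions

Matching removes bias from measured confounders, and a sensitivity analysis bounds the bias from unmeasured ones. A guiding principle of this literature is that more data reduce sampling error but leave sensitivity to hidden bias essentially intact (Rosenbaum, 2005).

For treatment doses, the standard sensitivity model is that of Rosenbaum (1989); see also Gastwirth et al. (1998). Zhang et al. (2024) found its worst-case $p$-value for binary outcomes. Zhang and Heng (2024) treated general outcomes and matched sets. They relaxed the model to a linear program for Fisher's sharp null, and extended the methods of Fogarty (2020, 2023) to Neyman-type estimands. Heng et al. (2024) compared test statistics in matched pairs. Dalal and Tchetgen Tchetgen (2025) bounded dose-response curves under an odds-ratio relaxation of the model.

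These works bound the bias of given statistics, or derive bounds in a larger model. They leave open how short a valid sensitivity interval can be under the dose model itself, and how the answer depends on the design. We address this question through four contributions.

- We prove that additive dose-response curves are point identified at every finite level of confounding, if the dose is bounded and takes infinitely many values (**Contribution 1**, Section 3).
- For linear responses with bounded slope heterogeneity, we give a finite-sample confidence set for the average slope. In a large stratum with continuous doses and bounded outcome variance, its limiting radius is at most twice the heterogeneity bound, whatever the fixed level of confounding (**Contribution 2**, Sections 4.1 and 4.2).
- We prove a lower bound for every design. It matches the upper bound, up to absolute constants, for large strata with equally spaced doses and small heterogeneity (**Contribution 3**, Section 4.3).
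- We quantify what the linear-programming relaxation loses. With logistic errors and many matched sets of size $n$, it loses a factor of at least order $n$ (**Contribution 4**, Section 5).

Several earlier ideas are related. With light-tailed errors and no actual bias, tests that stress extreme ranks can have infinite design sensitivity, even for binary treatments (Howard and Pimentel, 2021). Our Theorems 1–3 allow actual bias and do not rely on light tails. Latent-variable models can identify effects through distributional structure (Reiersøl, 1950; Lewbel et al., 2024), and Franks et al. (2020) caution that sensitivity models may have observable implications. To our knowledge, it has not been recognized that Rosenbaum's dose model identifies the effect although its dose carrier, confounder distribution and outcome distribution are all unrestricted.

## 2 Review

### 2.1 Notation and Estimands

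There are $I$ matched sets or strata. Set $i$ has $n_i\ge2$ subjects, and $N=\sum_in_i$. We condition on its doses $z_{i1}\le\dots\le z_{in_i}$, scaled to lie in $[0,1]$. Subject $ij$ receives $Z_{ij}=z_{i\pi_i(j)}$ for a random permutation $\pi_i$, and has observed outcome $R_{ij}=r_{ij}(Z_{ij})$. Potential outcomes are fixed unless stated otherwise. Outside Section 3 we assume
$$r_{ij}(z)=r_{ij}+\beta_{ij}z,\qquad |\beta_{ij}-\bar\beta|\le H,\qquad \bar\beta=N^{-1}\sum_{i,j}\beta_{ij}.\tag{1}$$
The average slope $\bar\beta$ is the regression-type estimand of Zhang and Heng (2024). When $H=0$, a hypothesis about $\bar\beta$ is a sharp null. When $H>0$, it is a Neyman-type weak null with bounded heterogeneity.

### 2.2 Sensitivity Analysis with Treatment Doses

Fix $\gamma>0$ and put $\Gamma=e^\gamma$. Given measured confounders $\mathbf x$ and an unmeasured confounder $u\in[0,1]$, Rosenbaum's model for the dose density is
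$$P(Z=z\mid\mathbf x,u)=\zeta(\mathbf x,u)\,\eta(z,\mathbf x)\,e^{\gamma zu},\tag{2}$$
where $\eta$ is arbitrary and $\zeta$ normalizes. After exact matching, the permutations are independent across sets, with
$$p_{i\pi_i}\propto\exp\Big(\gamma\sum_jz_{i\pi_i(j)}u_{ij}\Big).\tag{3}$$
Lemma 1 of Zhang and Heng (2024) is equivalent to the following consequence of (3):
$$\Big|\log\frac{p_{i\pi_i}}{p_{i\pi_i'}}\Big|\le\frac\gamma2\sum_j|z_{i\pi_i(j)}-z_{i\pi_i'(j)}|.\tag{4}$$
Their sharp-null analysis maximizes the mean of a test statistic subject to (4).

A confidence set $\mathcal C$ is *valid* if it covers $\bar\beta$ with probability at least $1-\alpha$ for all potential outcomes satisfying (1) and all $u_{ij}\in[0,1]$ in (3). Its *radius* is $\operatorname{rad}(\mathcal C)=\sup_{\beta\in\mathcal C}|\beta-\bar\beta|$, taken to be zero if $\mathcal C$ is empty. We write $\mathrm i$ for the imaginary unit. All proofs are in Appendix A.

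## 3 Point Identification of Additive Dose-Response Curves at Every Finite Level of Confounding

This section concerns a superpopulation at a fixed value of $\mathbf x$. An *additive dose model* consists of random variables $(r,u,Z)$ and a measurable function $\tau$ such that $u\in[0,1]$, $Z$ is independent of $r$ given $u$, model (2) holds for some finite $\gamma$, and $R=r+\tau(Z)$. The joint law of $(r,u)$ is arbitrary.

**Theorem 1.** *Suppose that $Z\in[0,1]$ is not concentrated on finitely many points. If two additive dose models, possibly with different values of $\gamma$, give the same law of $(Z,R)$, then their curves $\tau$ and $\tilde\tau$ differ by a constant almost surely.*

The idea is as follows. Under (2), the characteristic function of $r$ given $Z=z$ is a ratio of two mixtures of real exponentials in $z$. A treatment effect multiplies it by a purely oscillating factor. The next lemma, an uncertainty principle of Phragmén–Lindelöf type, shows that real exponents from a bounded interval cannot imitate oscillation.

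**Lemma 1.** *Let $\gamma,\omega,\rho>0$. Let $G$ be entire, with $|G(x+\mathrm iy)|\le M\exp(\gamma|x|-\omega|y|/2)$ whenever $|x+\mathrm iy|\le\rho$. Then*
$$|G(0)|\le M\exp\Big(-\frac{\omega\rho}{20}\,e^{-2\pi\gamma/\omega}\Big).$$

**Remark 1.** The assumptions on the dose and the confounder cannot be dropped. For any finite set of doses, Appendix A.5 constructs two additive dose models with different slopes and the same observed law. Lemma 2 there does the same for arbitrary doses in $[0,1]$, with a confounder that is unbounded but has doubly exponential tails. So the restriction $u\in[0,1]$, usually presented as a normalization, is an identifying assumption.

## 4 Design-Based Sensitivity Analysis and Its Minimax Radius

### 4.1 A Confidence Set That Is Valid in Finite Samples

Fix a hypothesized slope $\beta$ and a matched set. Drop the index $i$, and let $Y_j=R_j-\beta Z_j$. For probability measures $\mu_1,\dots,\mu_n$ on pairs $(v,b)\in[-\gamma/2,\gamma/2]\times[-H,H]$, define
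$$U(s,y)=\frac1{n^2}\sum_{j,l}\mathbb 1\{Z_j\le s\}\int\Big[\mathbb 1\{Y_j\le y\}-\mathbb 1\{Y_l+b(Z_j-Z_l)\le y\}\Big]e^{v(Z_j-Z_l)}\,d\mu_l .$$
Here $v$ stands for $\gamma(u_l-1/2)$, and $b$ stands for $\beta_l-\bar\beta$. The test statistic for set $i$ is
$$D_i(\beta)=\inf_{\mu_1,\dots,\mu_n}\ \sup_{s,y}|U(s,y)|.$$
When $\gamma=H=0$, this is the independence statistic of Blum et al. (1961). Choose $\alpha_i>0$ in advance, with $\sum_i\alpha_i\le\alpha$, and put
$$\mathcal C_{\Gamma,H}=\Big\{\beta:\ D_i(\beta)\le\sqrt{6\Gamma n_i^{-1}\log(2n_i^3/\alpha_i)}\ \text{ for all }i\Big\}.$$

**Theorem 2.** *Under (1) and (3), for every $x>0$,*
$$P\{D_i(\bar\beta)>x\}\le2n_i^3\exp\{-n_ix^2/(6\Gamma)\}.$$
*Hence $\mathcal C_{\Gamma,H}$ is valid for every design and sample size.*

**Remark 2.** The function $U$ is linear in the $\mu_l$. When $H=0$, restricting $v$ to a grid of mesh $h$ raises $D_i$ by at most $\Gamma^{1/2}h$. The restricted problem is a linear program whose size is polynomial in $n_i$ and $\gamma/h$.

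### 4.2 Upper Bounds on the Radius

**Condition 1.** *There is an interval $J\subset[0,1]$ of length $\kappa>0$ in which every closed subinterval of length $x\ge2/K$ contains at least $\kappa xn$ of the set's $n$ doses.*

This holds with $\kappa=1/4$ when the levels $0,1/(K-1),\dots,1$ are equally replicated. For doses sampled from a density that is bounded below on some interval, it holds with $K=\log n$ and a fixed $\kappa$, with probability tending to one.

**Theorem 3.** *Assume (1) and (3). Suppose that some set $i$, of size $n$, satisfies Condition 1 and $\log(1/\alpha_i)\le n^{1/3}$, and that its baseline outcomes $r_{ij}$ have standard deviation at most $\sigma$. Let $K_*=\min(K,\log n)$. If $K_*$ exceeds a constant depending only on $(\gamma,\kappa)$, then with probability at least $1-\exp(-n^{1/3})$,*
$$\operatorname{rad}(\mathcal C_{\Gamma,H})\le2H+\frac{7\gamma(\sigma+2H)}{\log K_*}.$$

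The bound holds for every allocation of the unmeasured confounder, including those that depend on the potential outcomes. As $K_*\to\infty$ it tends to $2H$, which does not involve $\Gamma$.

For familiar outcome distributions the same confidence set shrinks faster, without tuning. The two cases below parallel the supersmooth and ordinary smooth cases of deconvolution (Fan, 1991).

**Theorem 4.** *Assume (1) with $H=0$, and (3). Let the size $n$ of set $i$ tend to infinity, with $\log(1/\alpha_i)\le n^{1/3}$ and with Condition 1 holding for $K=\log n$ and a fixed $\kappa$. Suppose that its baseline outcomes are i.i.d. with finite variance and characteristic function $\phi$. The $u_{ij}$ may depend on them arbitrarily. Let $c,C,p$ be positive constants.*

*(a) If $|\phi(t)|\ge c\exp(-C|t|^p)$ for all $t$, then $\operatorname{rad}(\mathcal C_{\Gamma,0})=O_P\{(\log\log n/\log n)^{1/p}\}$.*

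*(b) If $|\phi(t)|\ge c(1+|t|)^{-p}$ for all $t$, then $\operatorname{rad}(\mathcal C_{\Gamma,0})=O_P(n^{-a})$ for some $a>0$.*

Part (a) covers normal and logistic outcomes. Part (b) covers Laplace and gamma outcomes.

### 4.3 A Lower Bound for Every Design

Let $\mathcal P(\sigma,H)$ be the class of finite populations that satisfy (1) and $N^{-1}\sum r_{ij}^2\le\sigma^2$, with arbitrary $u_{ij}\in[0,1]$.

**Theorem 5.** *There are absolute constants $c,N_0>0$ with the following property. Suppose that $N\ge N_0$, that $\alpha\le1/5$, and that no matched set has more than $K\ge2$ distinct doses. Let $\mathcal C$ have coverage at least $1-\alpha$ over $\mathcal P(\sigma,H)$ under (3). Then for some population in $\mathcal P(\sigma,H)$, with probability at least $1/2$,*
$$\operatorname{rad}(\mathcal C)\ge c\Big[\min\{H,\sigma\min(\gamma,1)\}+\frac{\gamma\sigma}{\gamma+\log\min(K,\log N)}\Big].$$

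So the radius cannot tend to zero uniformly if the matched sets have bounded size or the dose has finitely many levels, however many sets there are.

Define the *minimax radius* as the infimum of those $\varrho$ for which some valid $\mathcal C$ has $P\{\operatorname{rad}(\mathcal C)\le\varrho\}\ge3/4$ throughout $\mathcal P(\sigma,H)$.

**Corollary 1.** *Suppose that there are $I\le n$ sets of size $n$, each equally replicating the doses $0,1/(K-1),\dots,1$. Let $\alpha\le1/5$ and $H\le\sigma\min(\gamma,1)$. Once $\min(K,\log n)$ exceeds a constant depending on $(\gamma,\alpha)$, the minimax radius lies between two positive absolute multiples of*
$$H+\frac{\gamma\sigma}{\log\min(K,\log n)}.$$
*The set $\mathcal C_{\Gamma,H}$ with $\alpha_i=\alpha/I$ attains this order.*

## 5 Many Small Matched Sets and the Cost of the Ratio Constraints

We now take $H=0$ and evaluate procedures in the *favorable situation*. That is, there is no actual hidden bias, and $r_{ij}=a_i+\sigma\epsilon_{ij}$ with fixed $a_i$ and i.i.d. errors of density $f$.

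**Proposition 1.** *Suppose that $\log f$ is 1-Lipschitz, as it is for standard Laplace and logistic errors. Let $\mathcal C$ have coverage at least $1-\alpha$ under every assignment law that is independent across sets and satisfies (4). Then, for any design, $\mathcal C$ contains each $\beta$ with $|\beta-\bar\beta|\le\gamma\sigma/2$ with probability at least $1-\alpha$.*

For Laplace errors in a large stratum with continuous doses, this contrasts with the polynomial rate of Theorem 4(b).

The gap also appears with sets of a fixed size $n$. Let $Y_{i(k)}=R_{ij}-\beta Z_{ij}$ for the subject $j$ who receives $z_{ik}$. Put $M=\binom n2$ and
$$\Delta_i=\prod_{k<l}(z_{il}-z_{ik}),\qquad W_i(t)=\prod_{k<l}\sin\frac{t(Y_{i(l)}-Y_{i(k)})}2 .$$
Fix weights $\alpha_t>0$, indexed by the nonzero rationals $t$ and summing to $\alpha$. Let $\mathcal C_{\det}$ consist of those $\beta$ for which
$$\sum_i\big\{W_i(t)-(2e\gamma/n)^M\Delta_i\big\}\le\sqrt{2I\log(1/\alpha_t)}\quad\text{for all such }t.$$

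**Theorem 6.** *Let $H=0$, and let every set have the same size $n\ge\max(2,15\gamma)$. Suppose that the doses within each set are separated by a fixed positive amount. Then $\mathcal C_{\det}$ is valid. In the favorable situation with standard logistic errors:*

*(a) $\mathcal C_{\det}$ excludes each $\beta$ with $|\beta-\bar\beta|\ge150\gamma\sigma/n$ with probability tending to one as $I\to\infty$;*

*(b) every valid confidence set contains each $\beta$ with $|\beta-\bar\beta|\le\gamma\sigma/\{2(n-1)\}$ with probability at least $1-\alpha$.*

The best limiting half-width is therefore of order $\gamma\sigma/n$ under (3), whereas it is at least $\gamma\sigma/2$ under (4).

## 6 Discussion

With many doses, Rosenbaum's model says much more than its pairwise odds bounds. An investigator who accepts (2) and additivity can, in principle, remove hidden bias of any fixed size. An investigator who wants only to bound assignment odds has reason to adopt (4) as the model itself, and should not view its wider intervals as a computational compromise.

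Our results describe limits and are not yet practical methods. The worst-case rate is extremely slow, and our thresholds and critical values are far from optimized. The proofs use the exact exponential form of (2), and they do not cover arbitrary nonlinear effect heterogeneity. We have not found the minimax rate for very many small sets, where Theorem 5 gives only a lower bound.

## Appendix A: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $L=2\pi\gamma/\omega+\pi/2$ and $a=\rho e^{-L}$. For $w=p+\mathrm iq$ in the rectangle $|p|\le L$, $|q|\le\pi/2$, let $z=x+\mathrm iy=a\sinh w$. Then $|z|\le\rho$, $x=a\sinh p\cos q$ and $y=a\cosh p\sin q$. The function
$$h(w)=\frac\omega{2\pi}\operatorname{Re}(wz)-\frac{\omega a}4=\frac\omega{2\pi}(px-qy)-\frac{\omega a}4$$
is harmonic. Since $px=|p||x|$ and $qy\le\pi|y|/2$,
$$h-\Big(\gamma|x|-\frac{\omega|y|}2\Big)\ge\Big(\frac{\omega|p|}{2\pi}-\gamma\Big)|x|+\frac\omega4(|y|-a).$$
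On $|q|=\pi/2$ the right side is nonnegative, because $x=0$ and $|y|\ge a$. On $|p|=L$ it equals $\omega(|x|+|y|-a)/4$, which is nonnegative because $|z|\ge a\sinh L\ge a$.

Thus $\log|G(a\sinh w)|\le\log M+h(w)$ on the boundary. The maximum principle gives $|G(0)|\le Me^{-\omega a/4}$. Finally, $e^{-\pi/2}/4>1/20$. ∎

**Proof of Theorem 1.** Let $\gamma$ be the larger of the two sensitivity parameters. In each model, write the tilt in (2) as $e^{zv}$ with $|v|\le\gamma/2$, absorbing a factor into $\eta$. The normalizer $\zeta$ is bounded because $Z\in[0,1]$.

By Bayes' rule, $E(e^{\mathrm itr}\mid Z=z)=A_t(z)/A_0(z)$, where $A_t(z)=E(e^{\mathrm itr}\zeta e^{zv})$. This function is entire, and $|A_t(x+\mathrm iy)|\le Ce^{\gamma|x|/2}$. Define $\tilde A_t$ likewise for the second model. Put $P_t=A_0\tilde A_t$, $Q_t=\tilde A_0A_t$ and $d=\tilde\tau-\tau$.

The two conditional laws of $R$ agree for $z$ in a set $\mathcal S\subset[0,1]$ of probability one, which must be infinite. Hence
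$$Q_t(z)=e^{\mathrm itd(z)}P_t(z)\qquad(z\in\mathcal S,\ t\in\mathbb R).$$
As $t\to0$, both $P_t$ and $Q_t$ converge to $A_0\tilde A_0>0$ uniformly on $[0,1]$. So neither vanishes on $[0,1]$ when $|t|\le t_0$, for some $t_0>0$. Fix such a $t$, and let $F_t=Q_t/P_t$.

For every integer $m\ge1$, the meromorphic functions $F_{t/m}^m$ and $F_t$ agree on $\mathcal S$, and hence everywhere. The order of any zero or pole of $F_t$ is therefore divisible by every $m$, so there are none. Thus $P_t$ and $Q_t$ are functions of exponential type with the same zeros. Hadamard's factorization theorem gives $F_t(z)=e^{c_0+c_1z}$. Since $|F_t|=1$ on $\mathcal S$, we have $c_1=\mathrm i\omega$ with $\omega$ real, and $|e^{c_0}|=1$.

Suppose that $\omega\ne0$, and put
$$G(z)=e^{-\mathrm i\omega z/2}Q_t(z)=e^{c_0}e^{\mathrm i\omega z/2}P_t(z).$$
Using one expression in each half-plane gives $|G(x+\mathrm iy)|\le C\exp(\gamma|x|-|\omega||y|/2)$ everywhere. Lemma 1 with $\rho\to\infty$ yields $Q_t(0)=0$, a contradiction.

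Hence $e^{\mathrm itd(z)}$ is constant on $\mathcal S$ for every $|t|\le t_0$. It follows that $d$ is constant on $\mathcal S$. ∎

### A.2 Proof of Theorem 2

We condition on pairs, as in the pseudo-likelihood of Mukherjee (2016), and then use the averaging argument of Hoeffding (1963).

Take $\beta=\bar\beta$, and let $\mu_l$ be the point mass at $(v_l,b_l)=(\gamma(u_l-1/2),\beta_l-\bar\beta)$. Put $e_l(z)=r_l+b_lz$, and let $J_k$ be the subject who receives $z_k$. Then $U(s,y)=n^{-2}\sum_{k\ne k'}T_{kk'}$, where
$$T_{kk'}=\mathbb 1\{z_k\le s\}\big[\mathbb 1\{e_{J_k}(z_k)\le y\}-\mathbb 1\{e_{J_{k'}}(z_k)\le y\}\big]e^{v_{J_{k'}}(z_k-z_{k'})}.$$

Fix $m=\lfloor n/2\rfloor\ge n/3$ disjoint ordered pairs $(k,k')$. Condition on the unordered pair of subjects occupying each of them. By (3), the $m$ orders are independent, and the order $(J_k,J_{k'})=(j,l)$ has weight $e^{v_jz_k+v_lz_{k'}}$.

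This weight times the exponential factor in $T_{kk'}$ equals $e^{(v_j+v_l)z_k}$, which is symmetric in $(j,l)$. The bracket is antisymmetric. So each $T_{kk'}$ has conditional mean zero, and $|T_{kk'}|\le\Gamma^{1/2}$. By Hoeffding's lemma, their average $\bar T$ satisfies $Ee^{\theta\bar T}\le\exp\{\theta^2\Gamma/(2m)\}$ for all real $\theta$.

The quantity $nU/(n-1)$ is the average of $\bar T$ over all choices of the pairs. By Jensen's inequality it obeys the same bound, so $P(|U|>x)\le2e^{-nx^2/(6\Gamma)}$. The supremum of $|U|$ is attained with $s\in\{z_k\}$ and $y\in\{e_l(z_k)\}$. A union bound over these at most $n^3$ nonrandom points completes the proof. ∎

### A.3 A Deterministic Inequality

In this subsection, $C$ denotes constants depending only on $(\gamma,\kappa)$.

**Proposition 2.** *Let a set of size $n\ge n_0(\gamma,\kappa)$ satisfy Condition 1. Suppose that $D(\beta)$ and $D(\tilde\beta)$ are at most $n^{-1/4}$, and that $\delta=|\tilde\beta-\beta|>2H$. Let $\hat\phi$ and $\hat\sigma$ be the empirical characteristic function and standard deviation of $Y_j=R_j-\beta Z_j$. For $t>0$ and an integer $1\le m\le\kappa K/4$, put*
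$$\omega=t(\delta-2H),\qquad\lambda=\gamma+t(\delta/2+H),\qquad\rho=m/(8\lambda).$$
*If $t(\hat\sigma+H+\delta)\le n^{1/10}$, $\rho\ge1$ and $(25\rho/\kappa)^m\le n^{1/40}$, then*
$$|\hat\phi(t)|\le5\Gamma^2\exp\Big(-\frac{\omega\rho}{20}e^{-2\pi\gamma/\omega}\Big)+Cn^{-1/10}.$$

**Proof.** Assume that $\tilde\beta>\beta$. Otherwise, replace $t$ by $-t$ in the definition of $A_t$ below. Choose measures $\mu_l$ for which $\sup|U|\le2n^{-1/4}$ at $\beta$. Define
$$A_t(z)=\frac1n\sum_l\int e^{\mathrm it\{Y_l+b(z-Z_l)\}+v(z-Z_l)}d\mu_l,\qquad\xi_j=e^{\mathrm itY_j}A_0(Z_j)-A_t(Z_j).$$
Define $\tilde A_t$ and $\tilde\xi_j$ in the same way for $\tilde\beta$. On $[0,1]$, both $A_0$ and $\tilde A_0$ lie between $\Gamma^{-1/2}$ and $\Gamma^{1/2}$.

*Step 1: the $\xi_j$ are small on average.* The function $U(s,\cdot)$ is the distribution function of a signed measure. The Fourier transform of that measure at $t$ is $n^{-1}\sum_{Z_j\le s}\xi_j$.

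Let $w=2n^{3/20}/t$, so that $H\le w/2$. Integration by parts bounds the contribution of $(\bar Y-w,\bar Y+w]$ by $(2+2tw)\,2n^{-1/4}$. By Chebyshev's inequality, the total variation outside this window is at most $2\Gamma^{1/2}(2\hat\sigma/w)^2$. Both bounds are at most $Cn^{-1/10}$.

Summation by parts now gives, for every interval $Q\subset[0,1]$ and every smooth $h$,
$$\Big|\frac1n\sum_{Z_j\in Q}h(Z_j)\xi_j\Big|\le Cn^{-1/10}(\|h\|_\infty+\|h'\|_\infty),\tag{5}$$
with norms taken on $[0,1]$. The same holds for $\tilde\xi_j$, because the adjusted outcomes at $\tilde\beta$ have standard deviation at most $\hat\sigma+\delta$.

*Step 2: eliminating the observed outcomes.* Put
$$G=e^{-\mathrm it\delta z/2}\tilde A_0A_t,\qquad\tilde G=e^{\mathrm it\delta z/2}A_0\tilde A_t,\qquad\Psi=G-\tilde G.$$
Since $\tilde Y_j=Y_j-\delta Z_j$,
$$\Psi(Z_j)=e^{\mathrm it\delta Z_j/2}A_0(Z_j)\tilde\xi_j-e^{-\mathrm it\delta Z_j/2}\tilde A_0(Z_j)\xi_j.$$
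By (5), $|n^{-1}\sum_{Z_j\in Q}\Psi(Z_j)|\le C(1+\lambda)n^{-1/10}$.

Fix any $z_0\in[0,1]$ and write $z=z_0+x+\mathrm iy$. The definitions give
$$|G(z)|\le\Gamma e^{\gamma|x|+tH|y|+t\delta y/2},\qquad|\tilde G(z)|\le\Gamma e^{\gamma|x|+tH|y|-t\delta y/2}.\tag{6}$$
Hence $|\Psi(z)|\le2\Gamma e^{\lambda|z-z_0|}$. By Cauchy's estimate, $\Psi$ is $C\lambda$-Lipschitz on $[0,1]$.

*Step 3: $\Psi$ is small at $m$ separated points.* Cut $J$ into $2m$ equal closed cells and keep alternate ones. By Condition 1, each contains at least $\kappa^2n/(2m)$ doses. Cut each kept cell into $q=\lceil n^{1/20}\rceil$ equal pieces. One piece contains at least $\kappa^2n/(2mq)$ doses. Choose a point in that piece.

This gives points $x_1<\dots<x_m$ with $|x_a-x_{a'}|\ge\kappa|a-a'|/(2m)$. By Step 2,
$$|\Psi(x_a)|\le C(1+\lambda)(mqn^{-1/10}+1/q)\le Cm^2n^{-1/20}\le n^{-1/40}.$$
Here we used $\lambda\le m/8$, $m\le\log n$ and $n\ge n_0$.

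*Step 4: $\Psi$ is small on a disc.* Let $|z-z_0|\le\rho$, so that $|z-x_a|\le2\rho$. The moduli of the Lagrange basis polynomials at $z$ sum to at most
$$\Big(\frac{4m\rho}\kappa\Big)^{m-1}\sum_{a=1}^m\frac1{(a-1)!\,(m-a)!}\le\Big(\frac{8e\rho}\kappa\Big)^m.$$
The polynomial interpolating $\Psi$ at the $x_a$ is therefore at most $(8e/25)^m\le e^{-m/8}$ in modulus.

Hermite's contour formula, on the circle of radius $7\rho$ about $z_0$, bounds the interpolation error by
$$\tfrac76\cdot3^{-m}\cdot2\Gamma e^{7\lambda\rho}\le\tfrac73\Gamma e^{-m/8}.$$
Thus $|\Psi|\le4\Gamma e^{-\lambda\rho}$ on the disc.

*Step 5: conclusion.* For $y\le0$, use the first bound in (6). For $y\ge0$, use $G=\tilde G+\Psi$, the second bound in (6), and $\omega/2\le\lambda$. Together these give $|G(z)|\le5\Gamma e^{\gamma|x|-\omega|y|/2}$ on the disc. By Lemma 1,
$$\Big|\frac{A_t(z_0)}{A_0(z_0)}\Big|\le\Gamma|G(z_0)|\le5\Gamma^2\exp\Big(-\frac{\omega\rho}{20}e^{-2\pi\gamma/\omega}\Big)$$
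for every $z_0\in[0,1]$. Finally, (5) with $h=1/A_0$ shows that $\hat\phi(t)$ is within $Cn^{-1/10}$ of $n^{-1}\sum_jA_t(Z_j)/A_0(Z_j)$. ∎

### A.4 Proofs of Theorems 3 and 4

For large $n$, the critical value for set $i$ is at most $n^{-1/4}$. By Theorem 2, $D_i(\bar\beta)\le n^{-1/4}$ with probability at least $1-\exp(-n^{1/3})$. On this event, Proposition 2 applies with $\beta=\bar\beta$ and any $\tilde\beta\in\mathcal C_{\Gamma,H}$.

**Proof of Theorem 3.** Here $\hat\sigma\le\sigma+H$. Suppose that $\delta$ exceeds the stated bound. Take
$$\omega=7\gamma/\log K_*,\qquad t=\omega/(\delta-2H),\qquad m=\lfloor K_*^{0.95}\rfloor.$$
Then $t(\sigma+2H)<1$, so $|\hat\phi(t)|\ge1-t^2\hat\sigma^2/2\ge1/2$.

For large $K_*$ we have $\gamma\le\lambda\le\gamma+2$, so $\rho$ is of order $m$. Also $m\log(25\rho/\kappa)=o(K_*)$ and $K_*\le\log n$. The hypotheses of Proposition 2 therefore hold. Since $2\pi/7<0.9$,
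$$\omega\rho e^{-2\pi\gamma/\omega}=\omega\rho K_*^{-2\pi/7}\to\infty.$$
So $|\hat\phi(t)|<1/2$ for large $K_*$, a contradiction. ∎

**Proof of Theorem 4.** Now $Y_j=r_j$ and $\hat\sigma=O_P(1)$. Both $\hat\phi$ and $\phi$ have Lipschitz constant $O_P(1)$. Hoeffding's inequality on a grid of mesh $1/n$ then shows that $\sup_{|t|\le n^{1/20}}|\hat\phi(t)-\phi(t)|\le n^{-1/10}$ with probability tending to one.

(a) Take $\omega=\gamma$, $t=\gamma/\delta$ and $m=\lfloor\log n/(80\log\log n)\rfloor$, so that $\rho=m/(12\gamma)$. Either $t>n^{1/20}$, or Proposition 2 gives $|\phi(t)|\le C'e^{-c'm}$. In both cases $t$ is at least a constant multiple of $m^{1/p}$. Hence $\delta=O(m^{-1/p})$.

(b) Take $m=\lfloor c_1\log n\rfloor$, where $c_1=\min[\kappa/4,\,1/\{40\log(25/\kappa)\}]$. Put $\omega=m/4-2\gamma$ and $t=\omega/\delta$, so that $\rho=1$. Either $t>n^{1/20}$, or Proposition 2 gives $|\phi(t)|\le C'n^{-c'}$. In both cases $t$ is at least a positive power of $n$. The claim follows because $\omega\le\log n$. ∎

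### A.5 Proofs of Theorem 5 and Corollary 1

All constants in this subsection are absolute. Let $g$ be the density proportional to $e^{-\cosh v}$.

**Lemma 2.** *There exist $\theta>0$, a density $f$ with finite variance, and functions $\bar g,F_0,F_1$ such that*
$$f(r)g(v)\le F_\nu(r,v)\le f(r)\bar g(v)\quad(\nu=0,1),\qquad\int_{|v|>x}\bar g\le C\exp(-e^{x/2}/20)\quad(x\ge0),$$
*and, for all real $y$ and $z$,*
$$\int F_0(y,v)e^{zv}dv=\int F_1(y-\theta z,v)e^{zv}dv.\tag{7}$$

**Proof.** We first solve (7) with a signed $F_1$, and then repair its sign.

Let $f$ be the convolution of the density proportional to $(\sin r/r)^4$ with the standard normal density. Then $f(r)\asymp(1+|r|)^{-4}$. Its characteristic function $\hat f$ is a cubic spline supported on $[-4,4]$, multiplied by $e^{-t^2/2}$. In particular, the fourth derivative of $\hat f$ is a finite measure. For $0<\theta\le1/8$, define the real functions
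$$B_0(r,v)=f(r)g(v),\qquad B_1(r,v)=\frac1{2\pi}\int e^{-\mathrm itr}\hat f(t)\,g(v+\mathrm i\theta t)\,dt.$$
Shifting the contour gives $\int g(v+\mathrm i\theta t)e^{zv}dv=e^{-\mathrm i\theta tz}\int g(v)e^{zv}dv$. Hence the pair $(B_0,B_1)$ satisfies (7).

For $|t|\le4$, the difference $g(v+\mathrm i\theta t)-g(v)$ and its first four $t$-derivatives are bounded by $C\theta e^{-(\cosh v)/2}$. Four integrations by parts give
$$|B_1-B_0|\le C\theta f(r)e^{-(\cosh v)/2}.$$

For a function $B$, define $SB(r,v)=B(r/2,2v)$. The map $S$ preserves integrals, and $S(B*B')=SB*SB'$. A change of variables shows that (7) is preserved when $S$ is applied to both members of a pair. It is also preserved when both are convolved with the same density.

Let $Q(r,v)=f(r)g_2(v)$, where $g_2$ is the density proportional to $e^{-(\cosh v)/8}$. The function $SB_0$ is bounded below on $[-1,1]^2$, and $\cosh(v\pm1)\le e\cosh v$. Therefore
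$$|B_1-B_0|\le\varepsilon\,Q*SB_0,\qquad\varepsilon=C_1\theta.\tag{8}$$
Let $Q_m=Q*SQ*\dots*S^{m-1}Q$, with $Q_0$ the point mass at zero, and define
$$F_\nu=\sum_{m\ge0}\varepsilon^m\,Q_m*S^mB_\nu .$$
By (8), the $m$th terms of $F_1$ and $F_0$ differ by at most the $(m+1)$th term of $F_0$. So $|F_1-F_0|\le F_0-B_0$, which gives $B_0\le F_1\le2F_0$.

It remains to bound $F_0$. Its $m$th term is $\varepsilon^mf_m(r)\bar g_m(v)$, where $f_m$ and $\bar g_m$ are the densities of $\sum_{a=0}^m2^aX_a$ and $\sum_{a=0}^m2^{-a}V_a$. The summands are independent, each $X_a$ has density $f$, and each $V_a$ has density $g_2$ or $g$.

Since $f*\{f(\cdot/2)/2\}\le C_2f$, induction gives $f_m\le C_2^mf$. Since $|\sum2^{-a}V_a|\le2\max|V_a|$,
$$\int_{|v|>x}\bar g_m\le C(m+1)\exp(-e^{x/2}/20).$$
Choose $\theta$ so that $\varepsilon C_2\le1/2$, and take $\bar g=2\sum_m2^{-m}\bar g_m$. The series then converge absolutely, also against $e^{zv}$, so (7) holds for $(F_0,F_1)$. ∎

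**Proof of Theorem 5.**

*Step 1: reduction to two priors.* Suppose that each set is given a nonnegative integrable kernel in the baseline outcome, the slope, and $v\in[-\gamma/2,\gamma/2]$. For each dose $z_{ik}$, independently draw a subject from the law proportional to the kernel times $e^{z_{ik}v}$. Then label the subjects in each set in uniformly random order.

Given the labelled subjects, the assignment follows (3) with $u=1/2+v/\gamma$. The construction is thus a prior on finite populations. Under it, the law of the data is determined by the outcome law at each dose.

Suppose that two such priors have data laws within total variation distance $0.02$. Suppose also that prior $\nu$ gives probability at least $0.98$ to populations in $\mathcal P(\sigma,H)$ with $\bar\beta\in\mathcal B_\nu$, where $\mathcal B_0$ and $\mathcal B_1$ are at distance $d$.

Under prior 0, with probability at least $1-2\alpha-0.08>1/2$, the population is in $\mathcal P(\sigma,H)$ and $\mathcal C$ meets both $\mathcal B_0$ and $\mathcal B_1$. So some population in the class has $\operatorname{rad}(\mathcal C)\ge d/2$ with probability at least $1/2$. It suffices to achieve each term of the bound separately.

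*Step 2: the second term.* Put
$$K^*=\min(K,\log N),\qquad V=\gamma+C_3\log K^*,\qquad\ell=\gamma/(2V)\le1/2,$$
where $C_3$ is a large constant. We modify $F_\nu$ so that it is supported on $|v|\le V$. We then use $\ell v$ as the confounder coordinate, $c_3\sigma r$ as the baseline outcome, and $\nu\theta\ell c_3\sigma$ as the common slope. Before the modification, (7) at the point $\ell z$ says that the two outcome laws at dose $z$ coincide.

If $K^*=\log N$, simply discard $\{|v|>V\}$. At each dose the discarded probability is at most
$$C\int_{|v|>V}e^{|v|}\bar g\le C\exp(-e^{V/2}/40)\le0.01/N.$$
The data laws are then within distance $0.02$.

If $K^*=K$, we keep exact equality. We use the Turán–Nazarov inequality (Nazarov, 1993). It states that if $P(v)=\sum_{k=1}^Kc_ke^{\lambda_kv}$, $\mathcal J$ is an interval, and $\mathcal E\subset\mathcal J$ has positive measure, then
$$\sup_{\mathcal J}|P|\le e^{|\mathcal J|\max_k|\operatorname{Re}\lambda_k|}\,(C|\mathcal J|/|\mathcal E|)^{K-1}\sup_{\mathcal E}|P|.$$

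For a given matched set, let $P_a$ be an orthonormal basis in $L^2[-1,1]$ for the span of the functions $e^{\ell z_{ik}v}$. Each $P_a$ satisfies $|P_a|\le1$ on a subset of $[-1,1]$ of measure at least one. The inequality therefore shows that the reproducing kernel $L(v,w)=\sum_aP_a(v)P_a(w)$ obeys
$$|L(v,w)|\le e^{|v|}\{C(|v|+2)\}^K\qquad(|w|\le1).$$
Define
$$F_\nu^*(r,w)=F_\nu(r,w)\mathbb 1\{|w|\le V\}+\mathbb 1\{|w|\le1\}\int_{|v|>V}F_\nu(r,v)L(v,w)\,dv.$$
For each $r$, this has the same integral against every $e^{\ell z_{ik}w}$ as $F_\nu$ has. The added term is at most
$$f(r)\int_{|v|>V}e^{|v|}\{C(|v|+2)\}^K\bar g(v)\,dv\le f(r)g(1)$$
in absolute value. The last step uses the tail bound for $\bar g$ and $V\ge C_3\log K$. Hence $0\le F_\nu^*\le2F_\nu$, and the data laws are identical.

In both cases, $Er^2\le C$ at every dose. For small $c_3$, Markov's inequality puts the population in $\mathcal P(\sigma,0)$ with probability at least $0.98$. The two slopes differ by $\theta c_3\sigma\gamma/(2V)$, as required.

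*Step 3: the first term.* Assume that $H>0$. Put $\gamma_1=\min(\gamma,1)$ and $H_1=\min(H,\sigma\gamma_1)$. Let $f_0$ be the Laplace density with scale $\sigma/20$, and let $b$ denote the slope. On $|v|\le\gamma_1/2$ and $|b|\le H_1/2$, define
$$h(r,v,b)=f_0(r)\Big(1-\frac{4v^2}{\gamma_1^2}\Big)\Big(1-\frac{4b^2}{H_1^2}\Big),\qquad F_\pm=f_0(r)\pm c_4H_1(\partial_bh+\partial_r\partial_vh).$$
For small $c_4$, we have $0\le F_\pm\le2f_0$.

Evaluate the derivatives at $(y-bz,v,b)$ and integrate against $e^{zv}\,dv\,db$. The function $h$ vanishes on the boundary of the rectangle. So $\partial_bh$ contributes $z\iint\partial_rh\,e^{zv}$, and $\partial_r\partial_vh$ contributes its negative. The two kernels therefore give the same outcome law at every dose.

The mean slope at dose $z$ is $\mp c_4H_1\int he^{zv}/\int f_0e^{zv}$, with integrals over $(r,v,b)$. Its absolute value is at least $c_4H_1/7$. For $N\ge N_0$, Chebyshev's inequality shows that $\bar\beta$ has the corresponding sign, and modulus at least $c_4H_1/14$, with probability at least $0.99$.

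All slopes lie in an interval of length $H_1\le H$. Also $Er^2\le\sigma^2/100$, so the mean-square constraint holds with probability at least $0.99$. Step 1 completes the proof. ∎

**Proof of Corollary 1.** Some set has baseline standard deviation at most $\sigma$, and it satisfies Condition 1 with $\kappa=1/4$. Theorem 3 bounds the radius by $2H+21\gamma\sigma/\log K_*$. Theorem 5 gives the matching lower bound, because $\log N\le2\log n$ and, for large $K_*$, $\gamma\le\log K_*$. ∎

### A.6 Proofs of Proposition 1 and Theorem 6

Put $\delta=\bar\beta-\beta$. In the favorable situation, condition on all $Y_{ij}=R_{ij}-\beta Z_{ij}$. The data then arise from the fixed potential outcomes $Y_{ij}+\beta z$, with independent assignments following
$$p_{i\pi_i}\propto\prod_jf\big\{(Y_{ij}-a_i-\delta z_{i\pi_i(j)})/\sigma\big\}.\tag{9}$$

**Proof of Proposition 1.** The law (9) satisfies (4) whenever $|\delta|/\sigma\le\gamma/2$. So $\mathcal C$ covers $\beta$ with conditional probability at least $1-\alpha$. ∎

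**Proof of Theorem 6.** *Validity.* At $\beta=\bar\beta$, the statistic $W_i(t)$ equals $\operatorname{sgn}(\pi_i)$ times a fixed number in $[-1,1]$. Under (3), $E\operatorname{sgn}(\pi_i)$ is the determinant of the matrix $(e^{\gamma u_{ij}z_{ik}})_{j,k}$ divided by its permanent.

The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det(e^{\gamma u_{ij}z_{ik}})=\frac{\Delta_i\prod_{j<l}\gamma(u_{il}-u_{ij})}{\prod_{k=1}^{n-1}k!}\int\exp\Big(\gamma\sum_{j,k}u_{ij}z_{ik}|O_{jk}|^2\Big)dO,$$
where $dO$ is the Haar probability measure on $n\times n$ unitary matrices. The matrix $(|O_{jk}|^2)$ is doubly stochastic. By Birkhoff's theorem, the integrand is at most the largest term of the permanent.

Also $\prod_{k<n}k!\ge\{n/(2e)\}^M$, by $k!\ge(k/e)^k$ and the convexity of $k\log k$. Hence $|EW_i(t)|\le(2e\gamma/n)^M\Delta_i$. Hoeffding's inequality and a union bound over $t$ prove validity.

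*Part (a).* Let $q$ range over $-(n-1)/2,\dots,(n-1)/2$ in unit steps. By Vandermonde's identity,
$$\det(e^{\mathrm itqY_{i(k)}})_{q,k}=(2\mathrm i)^MW_i(t).$$
In the favorable situation the columns are independent, so
$$EW_i(t)=\prod_q\phi(\sigma tq)\prod_{k<l}\sin\frac{t\delta(z_{il}-z_{ik})}2,\qquad\phi(t)=\frac{\pi t}{\sinh\pi t}\ge e^{-\pi|t|}.$$
Since $\sum_q|q|\le M$, for $0<t\delta\le\pi$ we obtain
$$EW_i(t)\ge\big(e^{-\pi\sigma|t|}\,t\delta/\pi\big)^M\Delta_i.$$

Take $|t|=\min\{1/(\pi\sigma),\pi/|\delta|\}$, with the sign of $\delta$. The quantity in parentheses is then at least $15\gamma/(en)$, which exceeds $2e\gamma/n$. The strict inequality persists for a rational $t$ of slightly smaller modulus. The $\Delta_i$ are bounded away from zero, so the law of large numbers proves (a).

*Part (b).* The logistic density is proportional to $\cosh^{-2}(x/2)$. Multiply (9) by
$$\prod_{j,l}\cosh^2\{(Y_{il}-a_i-\delta z_{i\pi_i(j)})/(2\sigma)\},$$
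which does not depend on $\pi_i$. This gives
$$p_{i\pi_i}\propto\prod_j\prod_{l\ne j}\cosh^2\{(Y_{il}-a_i-\delta z_{i\pi_i(j)})/(2\sigma)\}.$$
Expanding the product yields a positive combination of terms $\exp(\sum_jv_jz_{i\pi_i(j)})$ with $|v_j|\le(n-1)|\delta|/\sigma\le\gamma/2$. So (9) is a mixture of laws of the form (3). Any valid set therefore covers $\beta$ with probability at least $1-\alpha$. ∎

## References

Blum, J. R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics*, 32.

Dalal, A. and Tchetgen Tchetgen, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19.

Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. *Journal of the American Statistical Association*, 115.

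Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. *Biometrics*, 79.

Franks, A., D'Amour, A., and Feller, A. (2020). Flexible sensitivity analysis for observational studies without observable implications. *Journal of the American Statistical Association*, 115.

Gastwirth, J. L., Krieger, A. M., and Rosenbaum, P. R. (1998). Dual and simultaneous sensitivity analysis for matched pairs. *Biometrika*, 85.

Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, 79.

Heng, S., Chiu, E. K., and Kang, H. (2024). Towards robust matched observational studies with general treatment types: consistency, efficiency, and adaptivity. arXiv:2403.14152.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika*, 108.

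Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. *Journal of Mathematical Physics*, 21.

Lewbel, A., Schennach, S. M., and Zhang, L. (2024). Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics*, 42.

Mukherjee, S. (2016). Estimation in exponential families on permutations. *Annals of Statistics*, 44.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18.

Rosenbaum, P. R. (1989). Sensitivity analysis for matched observational studies with many ordered treatments. *Scandinavian Journal of Statistics*, 16.

Rosenbaum, P. R. (2005). Heterogeneity and causality: unit heterogeneity and design sensitivity in observational studies. *The American Statistician*, 59.

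Zhang, J. and Heng, S. (2024). Bridging the gap between design and analysis: randomization inference and sensitivity analysis for matched observational studies with treatment doses. arXiv preprint.

Zhang, J., Small, D. S., and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. *Biometrika*, 111.
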